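# Smoothed Complexity of Block Coordinate Search and Stepwise Regression for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for sparse least squares comes in two forms. The hybrid method of Yuan, Shen and Zheng searches exhaustively over $k$ coordinates and keeps the others fixed. Stepwise regression and its exchange variants refit all coefficients before judging a move. Both can need exponentially many moves in the worst case. In this paper, we determine whether a small Gaussian perturbation of the data removes this behavior, and the two answers are opposite. For every fixed $k$, the hybrid method identifies an exact block-$k$ stationary point in smoothed polynomial time from every initial point, provided the sample size is at least twice the sparsity budget plus $2k$. In contrast, stepwise regression has smoothed complexity $2^{\Omega(n^{1/12})}$ under every pivot rule, although every entry of the design matrix and of the response is perturbed. The lower bound follows from a universality property: a suitable choice of control variables turns a perturbed regression problem into any prescribed binary quadratic program, up to an exponentially small error.

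## 1 Introduction

We study the following sparse least squares problem:
$$
\min_{x\in\mathbb R^n}~F(x)\triangleq f(x)+\lambda\|x\|_0,\quad s.t.~\|x\|_0\le s,\qquad f(x)\triangleq\tfrac12\|Ax-b\|^2, \tag{1}
$$
where $A\in\mathbb R^{m\times n}$, $\lambda\ge0$ and $1\le s\le n$. The choice $s=n$ gives the sparse regularized problem, and $\lambda=0$ gives the sparsity constrained problem. Both are NP-hard, so in practice a solution is improved until no small exchange of variables helps. We ask how long this takes. Three lines of earlier work bear on the question.

**Block Coordinate Search.** Beck and Eldar (2013) studied points that cannot be improved by changing one coordinate or swapping two. Yuan, Shen and Zheng (2017, 2019) extended this to a hierarchy of block-$k$ stationary points, and proposed exhaustive search on random working sets of size $k$. Their bound on the number of support changes, like that of Patrascu and Necoara (2014), relies on a proximal term and grows inversely with its weight $\theta$. For $\theta>0$ the limit need not be block-$k$ stationary (see Section 5.1), and for $\theta=0$ the bound is void. Yuan (2021) obtained approximate block-$k$ stationarity in $O(1/\epsilon)$ iterations. Hazimeh and Mazumder (2020) proved finite termination of a related partial swap method.

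**Stepwise Regression.** The older approach adds, drops or swaps variables and compares the fully refitted models (Efroymson, 1960; Miller, 2002). Its local optima are essentially the full swap minima of Hazimeh and Mazumder (2020). It terminates because no model is repeated. Polynomial bounds are known for approaching the objective value of a much sparser competitor (Axiotis and Sviridenko, 2021), but they do not bound the time to reach a local optimum.

**Smoothed Analysis.** Spielman and Teng (2004) proposed measuring running time on an arbitrary instance with small random noise. For local search, one takes the worst initial solution of the perturbed instance. When all weights of Max-Cut are perturbed, single flips take polynomial time (Angel et al., 2017) and swaps take quasi-polynomial time (Chen et al., 2023). Likewise, the Lasso path is exponential in the worst case (Mairal and Yu, 2012) and polynomial after perturbation (Li and Singer, 2018). The closest negative result is due to Michel and Scott (2024). It gives exponentially long runs of 3-flip search when only the edges of a sparse graph are perturbed and the moves are chosen adversarially. We know of no earlier smoothed bound for either form of local search on (1).

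This paper makes three contributions. **(i)** We prove that the hybrid method with $\theta=0$ identifies an exact block-$k$ stationary point in smoothed polynomial time and then converges linearly. On supports of size at least $3k$, the bound on support changes does not depend on $k$ (Theorem 1). **(ii)** For $\lambda>0$, we prove a polynomial bound for arbitrary working sets when each move is tested first and refitted afterwards (Theorem 2). **(iii)** We prove that exchanging these two operations makes the smoothed complexity exponential in a power of $n$, for every fixed $k$ and every pivot rule (Theorem 3).

## 2 Algorithms

For $S\subseteq[n]$, let $A_S$ consist of the columns $a_i$, $i\in S$. Let $\Pi_S$ be the orthogonal projector onto their span, and let $x(S)$ be the least squares solution supported in $S$. We write
$$
\Pi_S^\perp\triangleq I-\Pi_S,\qquad \varphi(S)\triangleq\tfrac12\|\Pi_S^\perp b\|^2,\qquad \Phi(S)\triangleq\varphi(S)+\lambda|S|.
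$$
A working set $B$ has size $k$, and $N\triangleq[n]\setminus B$. Its subproblem at $x$ is
$$
\min_z~F(z),\quad s.t.~z_N=x_N,~\|z\|_0\le s. \tag{2}
$$

> **Algorithm 1 (Hybrid method of Yuan, Shen and Zheng, with $\theta=0$).** Start from a feasible $x^0$. In iteration $t$, draw $B$ uniformly at random and let $x^{t+1}$ be a global solution of (2) at $x^t$.

> **Algorithm 2 (Test, then refit).** Start from $x^0=x(S_0)$ with $|S_0|\le s$. While some $B$ has a global solution $x'$ of (2) with $F(x')<F(x^t)$, choose any such $x'$ and set $x^{t+1}=x(\operatorname{supp}x')$.

> **Algorithm 3 (Refit, then test).** Start from a model $S$ with $|S|\le s$. While some $S'$ satisfies $|S\triangle S'|\le k$, $|S'|\le s$ and $\Phi(S')<\Phi(S)$, move to any such $S'$.

• **Classical Special Cases.** With $k=1$ and $s=n$, Algorithm 3 is stepwise regression with an additive penalty such as Mallows' $C_p$. With $k=2$ and $\lambda=0$, it is sequential replacement. A *pivot rule* is any way of choosing among the improving moves.

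• **Smoothed Model.** We perturb all of the data.

**Assumption 1.** We have $A=\bar A+\sigma G$ and $b=\bar b+\sigma g$, where $\|\bar A\|\le1$, $\|\bar b\|\le1$, $0<\sigma\le1$, and the entries of $G$ and $g$ are independent standard Gaussians. Moreover, $m\ge2\ell$ with $\ell\triangleq\min(n,s+k)$.

## 3 Optimality Analysis

This section describes the perturbed problem as seen by each of the two tests.

**Definition 1** (Block-$k$ Stationary Point; Yuan, Shen and Zheng, 2017). A feasible $x$ is block-$k$ stationary if it solves (2) at $x$ for every working set $B$.

**Definition 2** (Excess and Exchanges). The *excess* of a feasible $x$ is $e(x)\triangleq F(x)-\Phi(\operatorname{supp}x)\ge0$. An *exchange* of $S$ is a pair $(B,T)$ with $|B|=k$, $T\subseteq B$, $T\ne S\cap B$ and $|S\setminus B|+|T|\le s$. Its value at a point $x$ supported in $S$ is
$$
\Psi_{S,B,T}(x)\triangleq\tfrac12\|\Pi_T^\perp(b-A_Nx_N)\|^2+\lambda(|S\setminus B|+|T|).
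$$

**Remarks:** Suppose that $\operatorname{supp}x=S$, and consider the points $z$ with $z_N=x_N$. Those with $\operatorname{supp}z\cap B=T$ satisfy $F(z)\ge\Psi_{S,B,T}(x)$, and some feasible one satisfies $F(z)\le\Psi_{S,B,T}(x)$.

**A Running Example.** Take two unit columns with inner product $\rho$, and let $x=x(\{1\})$ and $u=\nabla_2f(x)$. Adding the second variable gains $u^2/2-\lambda$ if $x_1$ is fixed, and $u^2/(2-2\rho^2)-\lambda$ after refitting. A move that passes the first test therefore gains at least $\lambda\rho^2/(1-\rho^2)$ in the end. A move that passes only the second test may gain arbitrarily little.

Noise creates such a coupling between every working set and the rest of the support. This is property (R2) below.

**Proposition 1. Regularity of Perturbed Data.** *Let Assumption 1 hold and let $0<\beta<1$. Put $L\triangleq(2mn/(\sigma\beta))^{C}$ for a large absolute constant $C$. With probability at least $1-\beta$, all of the following hold.*

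- *(R1) $\|A\|^2\le L$, and $\|Av\|^2\ge\|v\|^2/L$ whenever $\|v\|_0\le\ell$.*
- *(R2) $\|A_J^TA_Bv\|^2\ge\|v\|^2/L$ for all $v$ and all disjoint $B,J$ with $|B|=k$ and $|J|=2k$.*
- *(R3) $\|\nabla f(x)\|_\infty^2\ge1/L$ whenever $\|x\|_0\le s-1$.*
- *(R4) $|\Phi(S)-\Phi(S')|\ge\zeta\triangleq(n+1)^{-16k}/L$ for all $S\ne S'$ of size at most $\min(s,4k)$.*
- *(R5) $|\Psi_{S,B,T}(x(S))-\Phi(S)|\ge\xi\triangleq64^{-n}/L$ for all $|S|\le s$ and all exchanges $(B,T)$ of $S$.*

Refitting behaves differently. Variables that stay in the model alter the partial correlations among the others, and there are exponentially many ways to choose them. The next proposition shows that this freedom suffices to cancel the noise. Asymptotic notation in it refers to $r\to\infty$.

**Proposition 2. Universality of Refitted Objectives.** *Fix an integer $d\ge1$, a number $K\ge1$ and a sufficiently large constant $C$. For large $r$, let $p\in[r^6,2r^6]$ be prime, and put $n=r+dp^2$, $m=2n$ and $\sigma=n^{-C}$. Call the first $r$ columns active, and divide the others into $p^2$ groups of size $d$. There are $\bar A,\bar b$ of norm at most $n$ such that $A=\bar A+\sigma G$ and $b=\bar b+\sigma g$ have the following property. For any fixed function*
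$$
q(S)=\sum_{i\in S}c_i+\sum_{i<j,~i,j\in S}W_{ij},\qquad S\subseteq[r],
$$
*with integer coefficients of modulus $2^{O(r)}$, there is $\varepsilon>0$ such that with probability $1-o(1)$:*

*(a) Uniformly over $M\subseteq[n]$, with $\operatorname{full}(M)$ the number of groups contained in $M$,*
$$
\varphi(M)=\tfrac12\|b\|^2-\tfrac12|M\cap[r]|-\tfrac12K^2\operatorname{full}(M)+o(1).
$$

*(b) There is a union $M_0$ of $p$ groups such that, uniformly over $S\subseteq[r]$,*
$$
\varphi(M_0\cup S)=\varphi(M_0)-\tfrac12|S|+\varepsilon\,(q(S)+o(1)).
$$

**Remarks:** The data $\bar A,\bar b$ do not depend on $q$, and $\varepsilon$ may be exponentially smaller than $\sigma$. Steering noise by subset sums is an idea of Michel and Scott (2024), based on Lueker (1998). They adjust separate linear sums. Here one subset must adjust an entire Schur complement, which depends on that subset nonlinearly. The two propositions are proved in the **appendix**.

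## 4 Convergence Analysis

We first prove the upper bounds. Expectations in Theorem 1 are over the working sets only.

**Theorem 1. Smoothed Polynomial Convergence of the Hybrid Method.** *Suppose that (R1)–(R5) hold. Run Algorithm 1 from any feasible $x^0$, which may depend on $A$ and $b$. Put $R\triangleq1+F(x^0)$ and $P\triangleq(LR)^{C'}$ for a large absolute constant $C'$.*

***(i)** The expected number of support changes made from iterates with at least $3k$ nonzero entries is at most $P$. The expected number of all support changes is at most $(n+1)^{16k}P$.*

***(ii)** There is a stopping time $t^*$ with $\mathbb E[t^*]\le(n+1)^{17k}P$ from which on the support is a fixed set $S$. The point $\bar x=x(S)$ is block-$k$ stationary, and for all $u\ge0$,*
$$
\mathbb E[F(x^{t^*+u})-F(\bar x)]\le(1-1/P)^u.
$$

**Proof.** Let $D(x)$ be the expected decrease of $F$ in one iteration from $x$. Since $F$ is nonnegative and never increases, we have
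$$
\textstyle\sum_t\mathbb E[D(x^t)]\le R,\qquad \|\nabla f(x^t)\|\le\sqrt{2LR}. \tag{3}
$$
Let $S=\operatorname{supp}x$. We have $e(x)=\frac12\nabla_Sf(x)^T(A_S^TA_S)^{-1}\nabla_Sf(x)$, so (R1) gives
$$
2e(x)/L\le\|\nabla_Sf(x)\|^2\le2L\,e(x). \tag{4}
$$
Minimizing $f$ over one coordinate $i\in S$ does not enlarge the support and gains at least $(\nabla_if(x))^2/(2L)$. A uniformly chosen element of $B$ is uniform in $[n]$. Hence
$$
D(x)\ge\mathbb E\Big[\max_{i\in B\cap S}\frac{(\nabla_if(x))^2}{2L}\Big]\ge\gamma\,e(x),\qquad\gamma\triangleq\frac1{nL^2}, \tag{5}
$$
where an empty maximum is zero.

**(i)** Put $\eta\triangleq1/(8L^2)$ and $\delta\triangleq\eta/(2\sqrt{LR})$. Consider an iteration from $x$ to $x'$ with supports $S\ne S'$. There are three cases.

*Case 1: $|S|\ge3k$ and $\|x'-x\|>\delta$.* Choose $J\subseteq S\setminus B$ of size $2k$. Then $J\subseteq S\cap S'$, and
$$
\delta^2/L\overset{(a)}{\le}\|A_J^TA_B(x'-x)_B\|^2=\|\nabla_Jf(x')-\nabla_Jf(x)\|^2\overset{(b)}{\le}4L\,(e(x)+e(x')),
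$$
where $(a)$ is (R2) and $(b)$ follows from (4). By (5), $D(x)+D(x')\ge\gamma\delta^2/(4L^2)$.

*Case 2: $|S|\ge3k$ and $\|x'-x\|\le\delta$.* One of the two points, say $y$, has an entry with $0<|y_i|\le\delta$ that vanishes in the other. Let $\tilde y$ be $y$ with this entry set to zero. By (3),
$$
f(\tilde y)\le f(y)+\delta\sqrt{2LR}+L\delta^2/2\le f(y)+\eta .
$$
If $\lambda\ge2\eta$, then $F(\tilde y)\le F(y)-\eta$.

Suppose instead that $\lambda<2\eta$. Since $\|\tilde y\|_0\le s-1$, (R3) gives a feasible $z$ that differs from $\tilde y$ in one coordinate and has $f(z)\le f(\tilde y)-4\eta$. Thus $F(z)\le F(\tilde y)-2\eta$. Since $\|z\|_0\le\|y\|_0$, we also have $F(z)\le F(y)-3\eta$. The point $z$ differs from $y$ in at most two coordinates. When $k=1$, the point $\tilde y$ is itself one of $x,x'$.

In all these situations, $x$ or $x'$ admits a move on at most $\min(2,k)$ coordinates that gains $\eta$. A random working set contains these coordinates with probability at least $1/n^2$. Therefore $D(x)+D(x')\ge\eta/n^2$.

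*Case 3: $|S|<3k$.* Then $|S'|<4k$, and (R4) and (5) give
$$
\zeta\le F(x)-F(x')+e(x)+e(x')\le F(x)-F(x')+(D(x)+D(x'))/\gamma .
$$

We sum over $t$ and apply (3). The expected numbers of iterations in the three cases are at most
$$
8RL^2/(\gamma\delta^2),\qquad 2Rn^2/\eta,\qquad 3R/(\gamma\zeta),
$$
respectively. Since $n\le L$, this proves (i).

**(ii)** Call $S$ *stable* if $\Psi_{S,B,T}(x(S))\ge\Phi(S)+\xi$ for every exchange. For a stable $S$, no entry $i\in S$ of $x(S)$ is zero. Otherwise an exchange with $i\in B$ and $T=(S\cap B)\setminus\{i\}$ would have value at most $\Phi(S)$. Thus $x(S)$ minimizes $F$ among the points with support $S$, and every block move to another support increases $F$. So $x(S)$ is block-$k$ stationary.

Put $e_0\triangleq\xi^2/(200L^2R)$. Let $x$ be an iterate with support $S$ and $e(x)\le e_0$. By (R1), the residual vectors in $\Psi_{S,B,T}(x)$ and $\Psi_{S,B,T}(x(S))$ differ in norm by at most $L\sqrt{2e_0}=\xi/(10\sqrt R)$. Hence
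$$
|\Psi_{S,B,T}(x)-\Psi_{S,B,T}(x(S))|\le\xi/4\quad\text{whenever either value is at most }R. \tag{6}
$$

If $S$ is stable, the support never changes again. Indeed, a change would give an exchange with $\Psi_{S,B,T}(x)\le F(x)\le\Phi(S)+\xi/4$, which contradicts (6). If $S$ is not stable, then (R5) and (6) give an exchange with $\Psi_{S,B,T}(x)<\Phi(S)$. Drawing this $B$ forces a support change, so one occurs within $\binom nk$ iterations in expectation.

Divide the run into phases of constant support. The excess does not increase within a phase. Let $e_u$ be the excess $u$ iterations after the start of a phase, with $e_u=0$ once the phase has ended. The maximum in (5) is at most $e(x)$ by (4). Thus $e_u-e_{u+1}$ is at least this maximum whether or not the phase ends, and
$$
\mathbb E[e_{u+1}\mid\text{past}]\le(1-\gamma)e_u. \tag{7}
$$
By Markov's inequality, the phase ends or its excess falls to the threshold $\xi^2/(200L^2R)$ within
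$$
V\triangleq\big(2+\ln(200L^2R^2/\xi^2)\big)/\gamma=O\big((n+\ln(LR))/\gamma\big)
$$
iterations in expectation, conditionally on its start.

Let $t^*$ be the first time at which the support is stable and the excess is at most this threshold. Each phase contributes at most $V+\binom nk$ iterations to $t^*$ in conditional expectation. Part (i) bounds the expected number of phases, which gives the bound on $\mathbb E[t^*]$ after enlarging $C'$. The linear rate follows from (7). ∎

**Theorem 2. Arbitrary Working Sets.** *Suppose that (R1) and (R2) hold and $\lambda>0$. From every initial point and under every pivot rule, Algorithm 2 stops at a block-$k$ stationary point after at most $(n+1)^{3k}+2L^3F(x^0)/\lambda$ rounds.*

**Proof.** Each iterate minimizes $f$ on its own support, so no support repeats. At most $(n+1)^{3k}$ rounds therefore start with fewer than $3k$ nonzero entries. Consider any other round, with start $x$, block solution $x'$ and $\Delta=x'-x$. The round gains at least $F(x)-F(x')+e(x')$. The gradient at $x$ vanishes on its support, so (R2) and (4) give
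$$
e(x')\ge\|\Delta\|^2/(2L^2).
$$
Suppose that a coordinate $i$ enters. Optimality in (2) gives $\nabla_if(x')=0$. Setting $x_i'$ to zero does not help, so $\|\Delta\|^2\ge(x_i')^2\ge2\lambda/L$.

If no coordinate enters, then one leaves, and $F(x)-F(x')\ge\lambda-L\|\Delta\|^2/2$. Hence either $\|\Delta\|^2\ge\lambda/L$ or $F(x)-F(x')\ge\lambda/2$. In every case the round gains at least $\lambda/(2L^3)$. ∎

For the lower bound we need one hard instance without noise.

**Lemma 1** (Michel and Scott, 2024, Theorem 2.1). *For infinitely many $r_0$, there is a quadratic $q_0$ on $\{0,1\}^{r_0}$ with integer coefficients of modulus $2^{O(r_0)}$ and the following properties. Every single flip changes $q_0$. The maximal decreasing sequence of single flips from $0$ is unique and has length $2^{\Omega(r_0)}$.*

**Remarks:** Here $q_0$ is the negative cut weight of their graph, with variables complemented so that their initial cut is $0$. The absence of ties can be read off their weights. At each vertex, either one incident weight exceeds all the others together in modulus, or the incident weights divided by their greatest common divisor have an odd sum.

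**Theorem 3. Smoothed Exponential Lower Bound for Stepwise Regression.** *Fix $k\ge1$ and a sufficiently large constant $C$. For each item below and infinitely many $n$, there is an instance satisfying Assumption 1 with $m=2n$ and $\sigma=n^{-C}$ for which the item holds with probability $1-o(1)$.*

***(i)** For $s=n$ and $\lambda=1/(2n^2)$, there is an initial model from which Algorithm 3 makes $2^{\Omega(n^{1/12})}$ moves under every pivot rule.*

***(ii)** If $k\ge2$, the same holds for $\lambda=0$ and a suitable $s$.*

***(iii)** For $s=n$ and $\lambda=1/(2n^2)$, some run of Algorithm 3 from the empty model makes $2^{\Omega(n^{1/12})}$ moves.*

**Proof.** We use Proposition 2 with exponent $C-1$, and with $\lambda=1/2$ in (i) and (iii). Dividing $A,b$ by $n$ and $\lambda$ by $n^2$ gives the stated normalization and changes no comparison. Note that $r=\Theta(n^{1/12})$.

**(i)** Replace each variable of $q_0$ by $k$ copies $y_{i1},\dots,y_{ik}$, so that $r=kr_0$. With $\Lambda_0\triangleq1+\max q_0-\min q_0$, define
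$$
q(y)\triangleq q_0(y_{11},\dots,y_{r_01})+\Lambda_0\textstyle\sum_{i,j}(y_{ij}-y_{i1})^2 .
$$
On binary points, $q$ has the form required in Proposition 2 up to a constant. Call $y$ *consistent* if the penalty vanishes. From a consistent point, a move to an inconsistent point raises $q$ by at least $1$. A move of at most $k$ flips to another consistent point flips exactly one variable of $q_0$, and changes $q$ by a nonzero integer.

Take $d=k+1$ and $K^2=k+2$, and start from $M_0$. By Proposition 2(a),
$$
\Phi(M)=\tfrac12\|b\|^2+\tfrac12|M\setminus[r]|-\tfrac12K^2\operatorname{full}(M)+o(1).
$$
A move from $M_0\cup S$ cannot complete a new group, because $d>k$. If it drops a group column, then $\Phi$ rises by at least $(K^2-k)/2-o(1)$. If it drops none and adds one, then $\Phi$ rises by at least $1/2-o(1)$.

Thus only active columns move. By Proposition 2(b),
$$
\Phi(M_0\cup S)=\Phi(M_0)+\varepsilon(q(S)+o(1)).
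$$
Every run therefore follows the sequence of Lemma 1 to its end.

**(ii)** Put $a=\lfloor k/2\rfloor$. Use $a$ copies $y_{ij}$ and $a$ negated copies $y'_{ij}$ of each variable, and add the penalties $\Lambda_0(y'_{ij}+y_{i1}-1)^2$. Each consistent point has $ar_0$ ones. Since $2a\le k<4a$, the moves between consistent points are again exactly the single flips of $q_0$.

Take $d$ and $K$ as before and $s=dp+ar_0$. Start from $M_0$ together with the encoding of $0$. As in (i), no new group can be completed, and dropping a group column raises $\varphi$. If no group column is dropped, the budget prevents the number of active columns from growing. A decrease of that number raises $\varphi$ by at least $1/2-o(1)$. So an improving move preserves that number and adds no group column. Proposition 2(b) now applies as before.

**(iii)** Take $q=q_0$, $d=1$ and $K=2$. By Proposition 2(a), adding a column of $M_0$ lowers $\Phi$ by $3/2-o(1)$. Add these columns one at a time, and then follow the sequence of Lemma 1. ∎

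**Remarks:** Theorems 1 and 2 apply to the instances of Theorem 3(i). On the same data and from the same initial model, every run of Algorithm 2 is polynomial and every run of Algorithm 3 has length $2^{\Omega(n^{1/12})}$.

## 5 Additional Discussions

### 5.1 When a proximal term is used

Adding $\frac\theta2\|z-x\|^2$ to (2) changes its fixed points. Take $n=k=1$, $f(x)=\frac12(x-1)^2$ and $\frac1{2(1+\theta)}<\lambda<\frac12$. The proximal iteration stays at $0$, although $F(1)<F(0)$. So a fixed $\theta>0$ does not guarantee block-$k$ stationarity. In the proof of Theorem 1, the coupling (R2) supplies the decrease that the proximal term was meant to provide.

### 5.2 When there is no noise

Theorem 1 has no worst-case counterpart. Take $q$ from the proof of Theorem 3(i), and write its quadratic coefficients as a symmetric matrix $W$ with zero diagonal. Choose data with $A^TA=I+\varepsilon W$ and $A^Tb=\mathbf 1-\varepsilon c$. Let $\lambda=1/2$, $s=n=r$ and $x^0=0$. With $S=\operatorname{supp}x$,
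$$
F(x)=\text{const}+\tfrac12\|x-\mathbf 1_S\|^2+\varepsilon(\tfrac12x^TWx+c^Tx).
$$
A coordinate that has just been fitted satisfies $x_i=1-\varepsilon(Wx+c)_i$. For sufficiently small $\varepsilon$, induction shows that every iterate and every least squares candidate in (2) has $x=\mathbf 1_S+O(\varepsilon)$. At these points $F=\text{const}+\varepsilon q(S)+O(\varepsilon^2)$. Algorithm 1 thus changes its support $2^{\Omega(n)}$ times almost surely.

### 5.3 Scope of the results

The initial model in Theorem 3(i) and (ii) depends on the noise. This is the usual convention for smoothed local search, and it is the one used in Theorems 1 and 2. Part (iii) fixes the initial model but chooses the moves. We do not settle the case in which both are fixed, such as greedy stepwise regression from the empty model. Our upper bounds do not cover nearly saturated models with $m<2\ell$. No exponent has been optimized.

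## 6 Conclusions

We have shown that the two forms of local search for sparse least squares differ in smoothed complexity. When the other coefficients stay fixed during the test, noise yields a definite gain around each support change, and exact block-$k$ stationary points are found in polynomial time. When they are refitted before the test, a suitable model cancels the noise and restores exponentially long runs.

# Appendix

Section A proves Proposition 1, and Section B proves Proposition 2.

## A Regularity of Perturbed Data

We use three elementary estimates.

**Lemma 2.** *Let all entries below be independent Gaussians with variance $\sigma^2$ and arbitrary means, and let $0<t\le\sigma$.*

*(i) A vector $z\in\mathbb R^j$ satisfies $\Pr(\|z\|_\infty\le t)\le(t/\sigma)^j$.*

*(ii) A matrix with $j$ columns and at least $2j$ rows has least singular value at most $t/\sqrt j$ with probability at most $j(t/\sigma)^j$.*

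*(iii) Let $h$ be a quadratic polynomial with $|v^T\nabla^2h\,v|\ge\mu$ for some unit vector $v$. Then $\Pr(|h(z)|\le u)\le2\sqrt{u/\mu}/\sigma$ for all $u>0$.*

**Proof.** Each entry has density at most $1/(2\sigma)$, which gives (i). In (ii), some column lies within $t$ of the span of the others. Condition on the others and apply (i) in $j$ orthonormal directions orthogonal to them. For (iii), the set $\{|h|\le u\}$ meets each line parallel to $v$ in length at most $4\sqrt{u/\mu}$. ∎

**Proof of Proposition 1.** Put $t=\sigma\beta/(20n^4)$, $\mu_0=t^2/n$ and $L_0=(1+\sqrt{20mn/\beta})^2$. Each of the seven probabilistic steps below fails with probability at most $\beta/20$.

*(R1).* Markov's inequality for $\|G\|_F^2$ gives $\|A\|^2\le L_0$. Lemma 2(ii) and a union bound over at most $n^\ell$ sets give $\|Av\|^2\ge\mu_0\|v\|^2$ for $\|v\|_0\le\ell$. In particular,
$$
\|\Pi_S^\perp a_j\|^2\ge\mu_0\quad\text{if } j\notin S\text{ and }|S|<\ell. \tag{8}
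$$

*(R2).* Condition on $A_B$, and let $U$ be an orthonormal basis of its span. The $2k\times k$ matrix $A_J^TU$ has independent Gaussian entries with variance $\sigma^2$. By Lemma 2(ii) and a union bound over at most $n^{3k}$ pairs, its least singular value is at least $\sqrt{\mu_0}$. Hence $\|A_J^TA_Bv\|\ge\mu_0\|v\|$.

*(R3).* Let $|S|=s-1$. We have $m-|S|\ge s$, and there are at most $n^s$ such sets. Lemma 2(i) therefore gives $\|\Pi_S^\perp b\|\ge t$ for all of them.

Given $A_S$ and $b$, the $n-s+1$ numbers $a_j^T\Pi_S^\perp b/\|\Pi_S^\perp b\|$, $j\notin S$, are independent Gaussians with variance $\sigma^2$. The number of sets $S$ is also at most $n^{n-s+1}$. A second use of Lemma 2(i) gives $\|\nabla f(x(S))\|\ge t^2$ for all $S$.

For $x$ supported in $S$ we have $\|x-x(S)\|\le\|\nabla f(x)\|/\mu_0$. Hence $t^2\le(1+L_0/\mu_0)\|\nabla f(x)\|$, which implies (R3).

*(R4).* Fix $A$ satisfying the bounds proved for (R1). We may assume that there is $j\in S'\setminus S$. As a function of $b$, the difference $\Phi(S)-\Phi(S')$ is quadratic with Hessian $\Pi_{S'}-\Pi_S$. By (8), its second derivative in the direction $a_j/\|a_j\|$ is at least $\mu_0/L_0$. By Lemma 2(iii), the total failure probability over at most $(n+1)^{8k}$ pairs is at most
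$$
2\sqrt{L_0/(\mu_0L)}/\sigma\le\beta/20 .
$$

*(R5).* The vector $x(S)$ is linear in $b$. Up to an additive constant, $2(\Psi_{S,B,T}(x(S))-\Phi(S))$ is the quadratic form
$$
h(b)=\|\Pi_T^\perp(b-A_Nx(S)_N)\|^2-\|\Pi_S^\perp b\|^2 .
$$
If there is $i\in(S\cap B)\setminus T$, evaluate $h$ at $v=a_i$. Then $x(S)$ is the $i$th unit vector, so $h(v)=\|\Pi_T^\perp a_i\|^2\ge(\mu_0/L_0)\|v\|^2$.

Otherwise there is $j\in T\setminus S$, and we evaluate $h$ at $v=\Pi_S^\perp a_j$. Then $x(S)=0$, so
$$
-h(v)=\|\Pi_Tv\|^2\ge(a_j^Tv)^2/L_0=\|v\|^4/L_0\ge(\mu_0/L_0)\|v\|^2 .
$$
Lemma 2(iii) and a union bound over at most $8^n$ triples give the same failure probability as in (R4). ∎

## B Universality of Refitted Objectives

For $j\ge r+2$, let $\omega_j$ be the density of $XX^T$, where $X$ is an $r\times j$ standard Gaussian matrix. On positive definite matrices it equals (Muirhead, 1982, Theorem 3.2.1)
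$$
\omega_j(\Omega)=\frac{(\det\Omega)^{(j-r-1)/2}\,e^{-\operatorname{tr}\Omega/2}}{2^{jr/2}\,\pi^{r(r-1)/4}\prod_{i=0}^{r-1}\Gamma((j-i)/2)} .
$$
Its maximum $\bar\omega_j$ is attained at $(j-r-1)I$.

**Lemma 3.** *(i) We have*
$$
\bar\omega_{j+1}\le\bar\omega_j,\qquad \bar\omega_{j+2}\ge\big(1-\tfrac{r+1}j\big)^r\bar\omega_j,\qquad \bar\omega_j\ge\tfrac12(4rj)^{-r(r+1)/2}.
$$
*(ii) Let $X$ be an $r\times t$ standard Gaussian matrix with $t\ge r+3$, and let $v\ne0$. The pair $(XX^T,Xv)$ has density*
$$
(\Omega,y)\mapsto(2\pi\|v\|^2)^{-r/2}\,e^{-\|y\|^2/(2\|v\|^2)}\,\omega_{t-1}\big(\Omega-yy^T/\|v\|^2\big).
$$

**Proof.** (i) Adding an independent term cannot increase the maximum of a density, which gives the first inequality. For the second, evaluate $\omega_{j+2}(\Omega)/\omega_j(\Omega)=\det\Omega/\prod_{i<r}(j-i)$ at $(j-r-1)I$. For the third, the trace is at most $2rj$ with probability at least $1/2$, and then all entries lie in $[-2rj,2rj]$.

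(ii) By rotation invariance, take $v$ parallel to the first unit vector. Then $Xv$ determines the first column, and the other $t-1$ columns are independent of it. ∎

**Proof of Proposition 2.** Put $\nu\triangleq\sigma^{1/3}$. We write $O^*(u)$ for a scalar, vector or matrix of norm at most $n^{C_1}u$ for large $r$, where $C_1$ is an absolute constant independent of $C$. Since $C$ is large, $O^*(\nu)=o(1)$. All estimates are uniform over the index sets involved.

**Step 1: the data.** Put $\kappa\triangleq p-r-2$ and $\alpha\triangleq(1-\nu^2\kappa)^{-1/2}$. Index the groups by $j\in\mathbb F_p^2$. Choose orthonormal vectors $u_1,\dots,u_r$ and $w_{j,1},\dots,w_{j,d}$ in $\mathbb R^m$. Choose a $d\times d$ orthogonal matrix $\mathcal O$ whose first row is $d^{-1/2}\mathbf 1^T$.

The active columns of $\bar A$ are $\alpha u_1,\dots,\alpha u_r$. Group $j$ and the response are
$$
[\nu^2w_{j,1},\,w_{j,2},\dots,w_{j,d}]\,\mathcal O,\qquad \bar b\triangleq\alpha\textstyle\sum_iu_i+K\sum_jw_{j,1}.
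$$
Gaussian noise is invariant under $\mathcal O$. The perturbed group is therefore $[\nu^2\tilde w_{j,1},\tilde w_{j,2},\dots,\tilde w_{j,d}]\,\mathcal O$, where
$$
\tilde w_{j,1}=w_{j,1}+\nu g_{j,1},\qquad \tilde w_{j,i}=w_{j,i}+\sigma g_{j,i}\quad(i\ge2),
$$
and the $g_{j,i}$ are independent standard Gaussian vectors. We call $\tilde w_{j,1}$ a *tuning vector* and the others *spare vectors*. With probability $1-o(1)$, every standard Gaussian noise vector has norm at most $n$.

**Step 2: proof of (a).** We choose a basis for the span of $A_M$.

- An active column is $u_i+O^*(\nu)$.
- A complete group has the basis $\tilde w_{j,i}=w_{j,i}+O^*(\nu)$, $1\le i\le d$.
- A proper subset of a group is $O^*(\nu)$-close to vectors in $\operatorname{span}(w_{j,2},\dots,w_{j,d})$. These are orthogonal to $\bar b$. Their Gram matrix $I-\mathbf 1\mathbf 1^T/d$ has order less than $d$, so its least eigenvalue is at least $1/d$.

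Together, the reference vectors have least singular value at least $d^{-1/2}$. Hence $\Pi_M$ differs from their projector by $O^*(\nu)$, and
$$
\|\Pi_Mb\|^2=|M\cap[r]|+K^2\operatorname{full}(M)+O^*(\nu).
$$
This proves (a).

**Step 3: the partial regression.** Let $A_0$ be the matrix of perturbed active columns, $\mathcal V$ its span and $A_0^+$ its pseudoinverse. Put
$$
\Sigma\triangleq(A_0^TA_0)^{-1}=(1-\nu^2\kappa)I+O^*(\sigma).
$$
Condition on $A_0$, on $b$, on the spare vectors, and on the components of all $g_{j,1}$ orthogonal to $\mathcal V$. With probability $1-o(1)$, the standard Gaussian vectors and components fixed in this way have norm at most $n$, and we assume this. The remaining randomness consists of the vectors $y_j\triangleq A_0^+\tilde w_{j,1}$. They are independent Gaussians with mean $O^*(\sigma)$ and covariance $\nu^2\Sigma$. Each spare vector has image $O^*(\sigma)$ under $A_0^+$.

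Let $\mathcal J$ be a set of $p$ groups and $M$ their union. Write the matrix of their tuning and spare vectors as $A_0Y+Z$, with the columns of $Z$ orthogonal to $\mathcal V$. Define
$$
Q\triangleq A_0^T\Pi_M^\perp A_0,\qquad h\triangleq A_0^T\Pi_M^\perp b,\qquad \hat x\triangleq Q^{-1}h .
$$
Eliminating the coefficients in $M$ gives
$$
\varphi(M\cup S)=\varphi(M)-\tfrac12h_S^T(Q_{SS})^{-1}h_S,\qquad S\subseteq[r]. \tag{9}
$$
The matrix $Q^{-1}$ is the leading block of the inverse Gram matrix of $[A_0,\,A_0Y+Z]$. The vector $\hat x$ is the leading block of the corresponding least squares solution. Therefore
$$
Q^{-1}=\Sigma+Y(Z^TZ)^{-1}Y^T,\qquad \hat x=A_0^+b-YZ^+b .
$$
Let $Z=UH$ be the Gram–Schmidt factorization, with $H$ upper triangular. Since $Z^TZ=I+O^*(\nu)$, we have $H=I+O^*(\nu)$. With $X\triangleq YH^{-1}/\nu$ and $v\triangleq U^Tb$, we obtain
$$
Q^{-1}=\Sigma+\nu^2XX^T,\qquad \hat x=A_0^+b-\nu Xv. \tag{10}
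$$
By (10), the pair $\Xi_{\mathcal J}\triangleq(XX^T,Xv)$ does not depend on the order of the columns. The entries of $v$ are $K+O^*(\nu)$ at tuning vectors and $O^*(\nu)$ at spare vectors.

**Step 4: the target.** Let $\Lambda=2^{O(r)}\ge1$ bound the coefficients of $q$, and put $\varepsilon\triangleq\sigma/\Lambda^2$. Regard $W$ as a symmetric matrix with zero diagonal. Define
$$
Q_*\triangleq I+\varepsilon W,\qquad \hat x_*\triangleq Q_*^{-1}(\mathbf 1-\varepsilon c),\qquad \Xi_*\triangleq\big(\nu^{-2}(Q_*^{-1}-\Sigma),~\nu^{-1}(A_0^+b-\hat x_*)\big).
$$
Since $\sigma=\nu^3$ and $A_0^+b=\mathbf 1+O^*(\sigma)$, we have
$$
\Xi_*=(\kappa I,0)+O^*(\nu). \tag{11}
$$
Let $E_{\mathcal J}$ be the event that every entry of $\Xi_{\mathcal J}-\Xi_*$ has modulus at most $\varepsilon^2$. On this event, (10) gives $Q=I+\varepsilon W+O^*(\varepsilon^2)$ and $h=\mathbf 1-\varepsilon c+O^*(\varepsilon^2)$. Expanding (9), we find
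$$
\varphi(M\cup S)=\varphi(M)-\tfrac12|S|+\varepsilon q(S)+O^*(\varepsilon^2\Lambda^2).
$$
The error is $\varepsilon\,O^*(\sigma)=o(\varepsilon)$. It remains to show that some $E_{\mathcal J}$ occurs.

**Step 5: the probability of hitting the target.** On $E_{\mathcal J}$ we have
$$
\|X\|_F^2=\operatorname{tr}XX^T\le r(\kappa+1),\qquad\text{and hence}\qquad Y=O^*(\nu). \tag{12}
$$
Call $t\ge p-r^3$ of the groups in $\mathcal J$ *fresh*. Condition further on values $y_j=O^*(\nu)$ for the other groups of $\mathcal J$. Order the columns with the spare vectors first and the fresh tuning vectors last. Write $X=[X_1,X_2]$ and $v=(v_1,v_2)$, where $X_2$ consists of the last $t$ columns.

The matrix $H^{-1}$ is fixed and upper triangular, so $X_1$ is now fixed. The matrix $X_2$ is Gaussian, with mean $O^*(\nu)$ and covariance $I+O^*(\nu)$ as a vector in $\mathbb R^{rt}$. On the ball given by (12), its density is therefore $1+o(1)$ times the standard Gaussian density.

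The event $E_{\mathcal J}$ says that $(X_2X_2^T,X_2v_2)$ lies in a box of side $2\varepsilon^2$ in dimension $r(r+3)/2$. Since $\|v_2\|^2=K^2t+O^*(\nu)$, Lemma 3(ii) gives
$$
\Pr(E_{\mathcal J}\mid\text{the other }y_j)\le(1+o(1))\rho_t,\qquad \rho_t\triangleq(2\varepsilon^2)^{r(r+3)/2}(2\pi K^2t)^{-r/2}\,\bar\omega_{t-1}. \tag{13}
$$

When $t=p$, only spare vectors contribute to $X_1$, so $X_1=O^*(\nu^2)$. By (11), the box then lies within $O^*(\nu)$ of $(\kappa I,0)$. This point maximizes the density in Lemma 3(ii), and the logarithm of that density has gradient $O^*(1)$ nearby. Hence
$$
\Pr(E_{\mathcal J})\ge(1-o(1))\rho_p. \tag{14}
$$

For $p-r^3\le t\le p$, Lemma 3(i) gives
$$
\bar\omega_{p-1}\ge\bar\omega_{t-1+2r^3}\ge(1-O(r^5/p))\,\bar\omega_{t-1}.
$$
Also $(p/t)^{r/2}=1+O(r^4/p)$. Since $p\ge r^6$ and $\ln(1/\varepsilon)=O(r)$, these estimates and the lower bound on $\bar\omega_{p-1}$ in Lemma 3(i) yield
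$$
\rho_t\le(1+o(1))\rho_p,\qquad \rho_p\ge e^{-O(r^3)}. \tag{15}
$$

**Step 6: the second moment.** We use a family with small pairwise intersections, as Becchetti et al. (2022) do for linear subset sums. Let $\mathcal F$ consist of the graphs in $\mathbb F_p^2$ of all polynomials of degree less than $r^3$. It has $p^{r^3}$ members of size $p$, and any two share fewer than $r^3$ points. By (15), $\mu\triangleq|\mathcal F|\rho_p\to\infty$.

Let $\mathcal J\ne\mathcal J'$ belong to $\mathcal F$. The event $E_{\mathcal J'}$ depends only on $(y_j)_{j\in\mathcal J'}$. By (12), it forces these vectors to be $O^*(\nu)$. We apply (13) with $\mathcal J\setminus\mathcal J'$ as the fresh groups, and then (15):
$$
\Pr(E_{\mathcal J}\cap E_{\mathcal J'})\le(1+o(1))\,\rho_p\Pr(E_{\mathcal J'}).
$$
Let $\mathcal N$ count the members $\mathcal J$ for which $E_{\mathcal J}$ occurs. Then $\mathbb E[\mathcal N]\ge(1-o(1))\mu$ by (14), and $\mathbb E[\mathcal N^2]\le\mathbb E[\mathcal N]\,(1+(1+o(1))\mu)$. Consequently,
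$$
\Pr(\mathcal N>0)\ge\frac{(\mathbb E[\mathcal N])^2}{\mathbb E[\mathcal N^2]}\ge\frac{(1-o(1))\mu}{1+(1+o(1))\mu}=1-o(1).
$$
Removing the conditioning of Step 3 proves (b). ∎
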